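\documentclass[times,sort&compress,3p]{elsarticle}
\journal{}
\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cond}[prop]{Condition}

\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\exo}{\mathrm{exo}}
\newcommand{\rea}{\mathrm{rea}}
\newcommand{\ifd}{\mathrm{info}}
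\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{On the optimal delay in open-end monitoring of a copula under changing margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rank-based rule is constructed for monitoring the copula of observations with independent innovations. The margins are continuous and may change, abruptly or gradually, at unknown times, subject to a known sublinear bound on their variation. For every copula, the probability that the rule ever gives a false alarm is at most a prescribed level. Suppose that the copula changes from $C$ to $D$ at a time uniformly distributed between $n$ and $2n$, and that the margins accumulate a variation of at most $n^\beta$. Let $K$ be the Kullback--Leibler divergence of $D$ from $C$, assumed finite, and let $I$ be its infimum over the margins. To first order and in probability, the delay is at most $\max(1/K,\beta/I)\log n$ for exogenous margins, $\{(1-\beta)/K+\beta/I\}\log n$ for margins that react to past observations, and $(\log n)/I$ for margins that may change together with the copula. The rule does not depend on $C$, $D$, $\beta$ or the type of margins. If the sublinear bound has growth exponent at least $\beta$, no rule can improve on any of these three worst-case constants.
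\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\bm X_1,\bm X_2,\dots$ be $d$-dimensional random vectors, $d\ge2$, that are observed one at a time, and assume that the conditional distribution function (d.f.) of $\bm X_i$ given the past has continuous margins $F_{i1},\dots,F_{id}$. By Sklar's theorem \cite{Skl59}, this d.f.\ is determined by its margins and a unique \emph{copula}. The task of \emph{open-end monitoring} of the copula is to raise an alarm soon after the copula has changed. If it never changes, the probability of ever raising an alarm must not exceed a given $\alpha\in(0,1)$.

Natural statistics for this task are empirical copulas \cite{Rus76} and their smooth versions. Call a set $B$ of $m$ consecutive integers a \emph{block} and, for $i\in B$, let $R_{ij}^B$ be the rank of $X_{ij}$ among $X_{lj}$, $l\in B$. Set
\begin{equation}
\label{eq:CB}
C_B(\bm u)=\frac1m\sum_{i\in B}\prod_{j=1}^d\1(R_{ij}^B\le mu_j),\qquad
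C_B^\nu(\bm u)=\int_{[0,1]^d}C_B(\bm w)\,\dd\nu_{\bm u}^B(\bm w),\qquad \bm u\in[0,1]^d,
\end{equation}
where $\nu_{\bm u}^B$ is a law on $[0,1]^d$ with mean $\bm u$ that may depend measurably on $\bm X_i$, $i\in B$. The estimators $C_B^\nu$ were introduced in \cite{KojYi}. They include $C_B$ itself and the empirical beta copula of \cite{SegSibTsu17}, both of which satisfy the following condition.

\begin{cond}[Variance condition]
\label{cond:var}
There is a known $\kappa\ge0$ such that, for all blocks $B$ of any size $m$, all data, all $\bm u\in[0,1]^d$ and all $j\in\{1,\dots,d\}$, the $j$th margin of $\nu_{\bm u}^B$ has variance at most $\kappa u_j(1-u_j)/m$.
\end{cond}

Under Condition~\ref{cond:var} and the assumptions of \cite{Seg12} on the first two derivatives of the copula, Kojadinovic \cite{Koj22} extended the almost sure representation of Stute \cite{Stu84} to these estimators. The stated purpose was to monitor the copula. Such a representation serves to find the limiting null distribution of detectors like those in \cite{ChuStiWhi96,GosKleDet21,HolKojVer} for independent and identically distributed (i.i.d.) observations. It leaves two questions unanswered.

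The first is whether an alarm can be attributed to the copula, since an i.i.d.\ null hypothesis is also violated when a margin changes. In the retrospective setting, the test of \cite{BucKojRohSeg14} assumes constant margins. Rohmer \cite{Roh16} allows finitely many marginal breaks at known times and leaves unknown times for future research. The tests of \cite{HuaSon26} allow conditional means and variances that follow a parametric model.

The second is how early an alarm can be raised. When the laws before and after the change are known, the optimal delay is logarithmic, with a constant given by their Kullback--Leibler divergence \cite{Lor71,Lai98}. Recent nonparametric results of this kind \cite{BhaRam26,SahRam26} are for null hypotheses under which the law of the observations stays the same. A single nuisance change between known laws is treated in \cite{LauTay19}. We know of no determination of the optimal delay when a nonparametric nuisance may change infinitely often.

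This paper answers both questions in the following model. Let $C\ne D$ be two arbitrary copulas, let $\theta\in\N\cup\{\infty\}$ be the change time, and let $\xi$ be an unobserved random element whose law does not depend on $\theta$. Under $\Pr_\theta$, the innovations $\bm U_1,\bm U_2,\dots$ are independent of each other and of $\xi$, and
\begin{equation}
\label{eq:model}
\bm U_i\sim C\ \text{ if } i\le\theta,\qquad \bm U_i\sim D\ \text{ if } i>\theta,\qquad X_{ij}=F_{ij}^{-}(U_{ij}),
\end{equation}
where $F_{ij}^-$ is the quantile function of the continuous d.f.\ $F_{ij}$. Thus $U_{ij}=F_{ij}(X_{ij})$. A \emph{mechanism} specifies the law of $\xi$ and, measurably, how $\bm F_i=(F_{i1},\dots,F_{id})$ is generated. We call it
\begin{itemize}
\item \emph{exogenous} if $\bm F_i$ is a function of $\xi$, which covers deterministic margins;
\item \emph{reactive} if $\bm F_i$ is a function of $\xi$ and $\bm X_1,\dots,\bm X_{i-1}$, or equivalently of $\xi$ and $\bm U_1,\dots,\bm U_{i-1}$;
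\item \emph{informed} if $\bm F_i$ may in addition depend on $\min(\theta,i)$, so that the margins can change together with the copula.
\end{itemize}
Each class contains the previous one. With $\|\cdot\|$ the supremum norm, the variation of the margins between times $s$ and $t$ is
$$
V(s,t)=\sum_{i=s}^{t-1}\max_{1\le j\le d}\|F_{i+1,j}-F_{ij}\|.
$$
An abrupt break of any size contributes at most one to this sum. Fix a function $v:\N\to[2,\infty)$ such that $v(k)/k\to0$ as $k\to\infty$, for instance $v(k)=2+k/\log(1+k)$.

\begin{cond}[Sublinear variation of the margins]
\label{cond:v}
For every realization and all $s,k\in\N$, $V(s,s+k)\le v(k)$.
\end{cond}

The function $v$ is known to the statistician, while $C$, $D$, $\theta$ and the mechanism are not. No smoothness of $C$ or $D$ will be needed.

\section{Main result}

The rule has two stages. It first waits for a stretch of observations that looks unlike every earlier stretch. It then uses a short sample of fresh observations to check whether the copula has changed. Both stages are run at every scale $k\in\N$, with the tuning parameters
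$$
m_k=\Big\lceil\inf_{l\ge\sqrt k}\{l/v(l)\}^{1/2}\Big\rceil,\qquad b_k=\lfloor k/m_k\rfloor,\qquad g_k=\lceil\log(1+m_k)\rceil,\qquad \ell_k=m_k\lceil k/m_k^{3/2}\rceil .
$$
Let $\Gc_k=\{0,1/g_k,\dots,1\}^d$ and $|f|_k=\max_{\bm u\in\Gc_k}|f(\bm u)|$.

\emph{First stage:} For $s\ge k^2$, consider the blocks $B_a(s)=\{s+(a-1)m_k+1,\dots,s+am_k\}$, $a\in\{1,\dots,b_k\}$. Let $\hat G_{s,a}$ be the empirical d.f.\ of the vectors $\hat{\bm U}_i$, $i\in B_a(s)$, where
$$
\hat U_{ij}=\frac1{k^2}\sum_{l=s-k^2+1}^s\1(X_{lj}\le X_{ij}).
$$
Each observation is thus ranked twice: within its block, and against the $k^2$ observations up to time $s$. The \emph{signature} at $s$ is the array of integers
$$
\sigma_k(s)=\Big(\lfloor g_kC_{B_a(s)}^\nu(\bm u)\rfloor,\ \lfloor g_k\hat G_{s,a}(\bm u)\rfloor\Big)_{1\le a\le b_k,\ \bm u\in\Gc_k}.
$$
It is available at time $s+k$ and takes at most $N_k=(g_k+1)^{2b_k(g_k+1)^d}$ values. We say that it is \emph{new} if it differs from $\sigma_k(s')$ for all $k^2\le s'<s$.

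\emph{Second stage:} For $t\ge0$, split $\{t+1,\dots,t+\ell_k\}$ into blocks $B$ of size $m_k$ and let $\bar C_{k,t}$ be the average of the corresponding $C_B^\nu$. Set $\mu_m=d/m+\{\log(2m^d)/(2m)\}^{1/2}$, $\delta_m=d(2+\sqrt\kappa)/\sqrt m$ and
$$
\pi_k=\frac{\alpha}{2k^3(N_k+1)},\qquad
r_k=4d\left\{\mu_{m_k}+\sqrt{\frac{\log(1/\pi_k)}{2\ell_k}}\right\}+\frac{2d\,m_k\,v(\ell_k)}{\ell_k}+\delta_{m_k}.
$$
The alarm is raised at the stopping time
\begin{equation}
\label{eq:tau}
\tau=\inf\big\{s+k+\ell_k:\ k\in\N,\ s\ge k^2,\ \sigma_k(s)\text{ is new and } |\bar C_{k,s+k}-\bar C_{k,0}|_k>2r_k\big\}.
\end{equation}

We identify laws with their d.f.s and write $\KL(Q\|P)$ for the Kullback--Leibler divergence. The delay of $\tau$ is governed by
$$
K=\KL(D\|C),\qquad I=\inf\big\{\KL(Q\|C): Q\text{ is a law on $[0,1]^d$ with continuous margins and copula } D\big\}.
$$
For $d=2$, $I$ is the rate function in the large deviation principle for random permutations of \cite{BorDasMukWin24}. We have $0<I\le K\le\infty$. Indeed, $Q=D$ is admissible and, if $I$ were zero, Pinsker's inequality would give laws with copula $D$ converging uniformly to $C$, so that $D=C$. For $\beta\in[0,1]$, and with $1/\infty=0$, let
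\begin{equation}
\label{eq:c}
c_\exo=\max\left(\frac1K,\frac\beta I\right),\qquad c_\rea=\frac{1-\beta}K+\frac\beta I,\qquad c_\ifd=\frac1I .
\end{equation}
Finally, let $\Mc_{n,\beta}^\exo$, $\Mc_{n,\beta}^\rea$ and $\Mc_{n,\beta}^\ifd$ be the sets of exogenous, reactive and informed mechanisms that satisfy Condition~\ref{cond:v} and for which $V(1,3n)\le n^\beta$ for every realization. Unless stated otherwise, limits are taken as $n\to\infty$.

\begin{thm}
\label{thm:main}
Assume model~\eqref{eq:model} and Condition~\ref{cond:var}.
\begin{enumerate}
\item[(i)] For every copula $C$ and every mechanism satisfying Condition~\ref{cond:v}, $\Pr_\infty(\tau<\infty)\le\alpha$.
\end{enumerate}
Next, fix $C\ne D$, $\beta\in[0,1]$ and $\star\in\{\exo,\rea,\ifd\}$. If $\star=\rea$, assume that $K<\infty$.
\begin{enumerate}
\item[(ii)] If $c>c_\star$, then
$$
\sup_{\Mc_{n,\beta}^\star}\ \frac1n\sum_{\theta=n+1}^{2n}\Pr_\theta(\tau>\theta+c\log n)\to0 .
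$$
\item[(iii)] If $0<c<c_\star$ and $\liminf_{k\to\infty}\log v(k)/\log k\ge\beta$, there is a sequence of mechanisms in $\Mc_{n,\beta}^\star$ under which
$$
\sup_{\tau'}\ \frac1n\sum_{\theta=n+1}^{2n}\Pr_\theta(\theta<\tau'\le\theta+c\log n)\to0,
$$
the supremum being over all stopping times $\tau'$ of $\bm X_1,\bm X_2,\dots$
\end{enumerate}
\end{thm}

The competitors in (iii) may depend on $n$, $C$, $D$, $\beta$ and the mechanism, and they need not be based on ranks. Any of them with false alarm probability at most $\alpha$ is still silent at time $\theta+c\log n$ with average probability at least $1-\alpha-o(1)$. The single rule~\eqref{eq:tau} is therefore first-order minimax for all three types of margins. With $v(k)=2+k/\log(1+k)$, this holds for all $\beta\in[0,1]$ at once.

For exogenous margins and $K<\infty$, there is a threshold at $\beta=I/K$. Below it, the delay is $(\log n)/K$, which cannot be improved even if both copulas and all margins are known. Up to $n^{I/K}$ marginal breaks of arbitrary sizes at unknown times thus cost nothing to first order. For reactive margins, in contrast, every $\beta>0$ has a cost as soon as $I<K$.

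The constants can be read as follows. A stretch of $T$ observations with copula $C$ imitates the post-change data with probability about $e^{-TK}$ if the margins are at rest, and about $e^{-TI}$ if they have moved in the least favorable way. There are about $n$ stretches of the first kind and $n^\beta$ of the second, which gives $c_\exo$. Reactive margins can save their moves for the $n^\beta$ stretches that have already imitated a change for $(1-\beta)(\log n)/K$ steps, which gives $c_\rea$.

The link between first occurrences and information rates, on which the first stage rests, goes back to \cite{WynZiv89}; match lengths were used for retrospective change-point estimation in \cite{JohEtAl14}. A maximum of two information ratios also appears in the problem of detecting and isolating a single change among finitely many known laws \cite{Nik03}.

The next result shows that the bound in Condition~\ref{cond:v} cannot be made linear, however small the slope.

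\begin{prop}
\label{prop:nec}
For every copula $C$ and $\eps\in(0,1]$, there is a copula $D\ne C$ with the following property. Let $\tau'$ be a stopping time such that $\Pr_\infty(\tau'<\infty)\le\alpha$ for all exogenous mechanisms with $V(s,s+k)\le\eps k$, $s,k\in\N$. Then, for constant standard uniform margins, $\Pr_\theta(\tau'<\infty)\le\alpha$ for all $\theta\in\N$.
\end{prop}

The constants in~\eqref{eq:c} are explicit in the bivariate normal case.

\begin{prop}
\label{prop:gauss}
If $C$ and $D$ are bivariate normal copulas with correlations $\rho_0,\rho_1\in(-1,1)$, then
$$
I=\log\frac{1-\rho_0\rho_1}{\sqrt{(1-\rho_0^2)(1-\rho_1^2)}},\qquad K=I+x-1-\log x,\qquad\text{where}\quad x=\frac{1-\rho_0\rho_1}{1-\rho_0^2}.
$$
\end{prop}

For $\rho_0=0.8$ and $\rho_1=0$, the threshold is $I/K\approx0.403$. At $\beta=0.4$, the three constants are approximately $0.79$, $1.26$ and $1.96$.

Theorem~\ref{thm:main} concerns a fixed level and a fixed pair $(C,D)$, and says nothing about changes that shrink with $n$. The tuning parameters were chosen to cover all copulas, and no claim is made about the delay at moderate sample sizes.

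\section{Proof of Theorem~\ref{thm:main}}

Let $\Fc_t=\sigma(\xi,\bm U_1,\dots,\bm U_t)$. For a copula $A$, let $E_k(t,A)=\{|\bar C_{k,t}-A|_k>r_k\}$. By Lemma~\ref{lem:confirm} below, this event has conditional probability at most $\pi_k$ given $\Fc_t$ when $\bm U_{t+1},\dots,\bm U_{t+\ell_k}$ have d.f.\ $A$. An alarm triggered by $(k,s)$ requires $E_k(0,C)$ or $E_k(s+k,C)$. The event that $\sigma_k(s)$ is new belongs to $\Fc_{s+k}$ and occurs for at most $N_k$ values of $s$. Hence
$$
\Pr_\infty(\tau<\infty)\le\sum_{k\ge1}\pi_k\Big[1+\sum_{s\ge k^2}\Pr_\infty\{\sigma_k(s)\text{ is new}\}\Big]\le\sum_{k\ge1}\pi_k(N_k+1)\le\alpha,
$$
which proves (i).

For (ii), note that $m_k\le\lceil k^{1/4}\rceil$ because $v\ge2$, and that $m_k\to\infty$ as $k\to\infty$. Therefore $\sqrt k\le\ell_k\sim k/\sqrt{m_k}$ and $\log N_k=O\{k(\log m_k)^{d+1}/m_k\}=o(\ell_k)$. Also, $v(l)/l\le(m_k-1)^{-2}$ for $l\ge\sqrt k$. It follows that, as $k\to\infty$,
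\begin{equation}
\label{eq:tuning}
m_k\to\infty,\qquad g_k\to\infty,\qquad b_km_k\sim k,\qquad \ell_k=o(k),\qquad v(k)/b_k\to0,\qquad r_k\to0 .
\end{equation}
Take $c'\in(c_\star,c)$ and $k=\lceil c'\log n\rceil$. For large $n$, we have $k+\ell_k\le c\log n$, $\max(k^2,\ell_k)\le n$ and $|C-D|_k>4r_k$. For $\theta\in\{n+1,\dots,2n\}$, let
$$
O_\theta=\big\{\sigma_k(s)=\sigma_k(\theta)\text{ for some } k^2\le s<\theta-k\big\}.
$$
Outside $O_\theta$, the first occurrence $s$ of the value $\sigma_k(\theta)$ lies in $\{\theta-k,\dots,\theta\}$. Then $\sigma_k(s)$ is new, and $\bar C_{k,s+k}$ involves only post-change observations. The pair $(k,s)$ triggers an alarm unless $E_k(0,C)$ or $E_k(s+k,D)$ occurs. We obtain the decomposition
\begin{equation}
\label{eq:decomp}
\Pr_\theta(\tau>\theta+c\log n)\le(k+2)\pi_k+\Pr_\theta(O_\theta).
\end{equation}
The first term tends to zero, so (ii) follows from Lemma~\ref{lem:new}.

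For (iii), let $T$, $\zeta$ and $\Gamma_\theta$ be as in Lemma~\ref{lem:lower}. Every outcome belongs to at most $T$ of the events $\{\theta<\tau'\le\theta+T\}$. Uniformly in $\tau'$, we therefore have
$$
\frac1n\sum_{\theta=n+1}^{2n}\Pr_\theta(\theta<\tau'\le\theta+T)\le o(1)+n^{\zeta-1}\sum_{\theta=n+1}^{2n}\Pr_\infty(\theta<\tau'\le\theta+T)\le o(1)+n^{\zeta-1}T\to0 .
$$
This last step is the classical change-of-measure argument; see \cite{Lai98}.

It remains to prove the lemmas. For a block $B$, let $G_B$ be the empirical d.f.\ of $\bm U_i$, $i\in B$, with margins $G_{B,j}$, and let $V_B=V(\min B,\max B)$. For a univariate d.f.\ $F$, let $\omega(F,h)=\sup_x\{F(x+h)-F(x)\}$. We shall use the fact that, for a d.f.\ $G$ on $[0,1]^d$, a copula $A$ and $g\in\N$,
\begin{equation}
\label{eq:grid}
\|G-A\|\le\max_{\bm u\in\{0,1/g,\dots,1\}^d}|G(\bm u)-A(\bm u)|+d/g,
\end{equation}
which holds because $G$ is monotone and $A$ is Lipschitz. Since the conditional margins are continuous, the component samples almost surely contain no ties.

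\begin{lem}
\label{lem:path}
Under Condition~\ref{cond:var}, almost surely, for every block $B$ of size $m$, every $\bm u\in[0,1]^d$ and every copula $A$,
\begin{gather}
\label{eq:sklar}
\big|G_B(\bm u)-C_B\{G_{B,1}(u_1),\dots,G_{B,d}(u_d)\}\big|\le\sum_{j=1}^d\omega(G_{B,j},2V_B),\\
\label{eq:close}
\|C_B^\nu-C_B\|\le\delta_m,\qquad \|C_B^\nu-A\|\le4d\|G_B-A\|+2dV_B+\delta_m .
\end{gather}
Furthermore, let $e_k(s)=\max_j\sup_{u\in[0,1]}|G_{B,j}(u)-u|$ for $B=\{s-k^2+1,\dots,s\}$. Then, for $a\le b_k$,
\begin{equation}
\label{eq:pseudo}
\big|\,\|\hat G_{s,a}-A\|-\|G_{B_a(s)}-A\|\,\big|\le d\{e_k(s)+V(s-k^2+1,s+am_k)\}.
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
For $i,l\in B$, we have $F_{lj}(X_{ij})\le U_{ij}+V_B$ and $F_{lj}(X_{lj})=U_{lj}$. Hence
\begin{equation}
\label{eq:order}
U_{ij}+V_B<U_{lj}\quad\Longrightarrow\quad X_{ij}<X_{lj}.
\end{equation}
Let $S_j=\{i\in B:U_{ij}\le u_j\}$ and $S_j'=\{i\in B:R_{ij}^B\le|S_j|\}$. If $U_{ij}\le u_j-V_B$, then $X_{ij}<X_{lj}$ for all $l\in B\setminus S_j$, so $i\in S_j'$. If $U_{ij}>u_j+V_B$, then $X_{ij}>X_{lj}$ for all $l\in S_j$, so $i\notin S_j'$. The symmetric difference of $S_j$ and $S_j'$ thus has at most $m\,\omega(G_{B,j},2V_B)$ elements. The two terms on the left of~\eqref{eq:sklar} are $|\bigcap_jS_j|/m$ and $|\bigcap_jS_j'|/m$, which proves~\eqref{eq:sklar}.

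In the absence of ties, $|C_B(\bm u)-C_B(\bm w)|\le\sum_j|u_j-w_j|+d/m$. Integrating with respect to $\nu_{\bm u}^B$ and using Condition~\ref{cond:var} gives
$$
\|C_B^\nu-C_B\|\le(d/2)\sqrt{\kappa/m}+d/m\le\delta_m-d/m .
$$
Now let $e=\|G_B-A\|$ and $w_j=G_{B,j}(u_j)$. Then $|w_j-u_j|\le e$ and $\omega(G_{B,j},2V_B)\le2V_B+2e$. By~\eqref{eq:sklar},
$$
|C_B(\bm u)-A(\bm u)|\le|C_B(\bm u)-C_B(\bm w)|+|C_B(\bm w)-G_B(\bm u)|+e\le(3d+1)e+2dV_B+d/m .
$$
The last two displays imply~\eqref{eq:close}.

Finally, apply~\eqref{eq:order} to the block $\{s-k^2+1,\dots,s+am_k\}$ and call its variation $V$. This gives $\1(U_{lj}<U_{ij}-V)\le\1(X_{lj}\le X_{ij})\le\1(U_{lj}\le U_{ij}+V)$. Averaging over $l\in\{s-k^2+1,\dots,s\}$ yields $|\hat U_{ij}-U_{ij}|\le e_k(s)+V$ for $i\in B_a(s)$. Each of $\hat G_{s,a}$ and $G_{B_a(s)}$ therefore lies between the translates of the other by $\pm\{e_k(s)+V\}$ in every coordinate. As $A$ is Lipschitz, \eqref{eq:pseudo} follows.
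\end{proof}

\begin{lem}
\label{lem:confirm}
Let $A$ be a copula. If $B$ has size $m$ and $\bm U_i\sim A$ for $i\in B$, then $\Ex\|G_B-A\|\le\mu_m$. If Conditions~\ref{cond:var} and~\ref{cond:v} hold and $\bm U_i\sim A$ for $t<i\le t+\ell_k$, then $\Pr_\theta\{E_k(t,A)\mid\Fc_t\}\le\pi_k$.
\end{lem}

\begin{proof}[\bf Proof]
Use~\eqref{eq:grid} with $g=m$. At grid points with a zero coordinate, $G_B-A$ vanishes. At each of the $m^d$ others, it is centered and sub-Gaussian with variance factor $1/(4m)$ by Hoeffding's lemma. The usual bound on the expected maximum of sub-Gaussian variables gives the first claim.

Let $Y$ be the average of $\|G_B-A\|$ over the $\ell_k/m_k$ blocks that define $\bar C_{k,t}$. The $V_B$ of these blocks sum to at most $v(\ell_k)$. By~\eqref{eq:close}, $E_k(t,A)$ thus implies that $Y>\mu_{m_k}+y$, where $y=\{\log(1/\pi_k)/(2\ell_k)\}^{1/2}$. The variable $Y$ is independent of $\Fc_t$, and changing one of the $\ell_k$ innovations changes it by at most $1/\ell_k$. The bounded differences inequality \cite{McD89} gives $\Pr_\theta(Y>\Ex Y+y)\le\exp(-2\ell_ky^2)=\pi_k$.
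\end{proof}

For $\eta>0$, let $\Ac_\eta$ be the set of laws $Q$ on $[0,1]^d$ with $\|Q-D\|\le\eta$. Let $\Bc_\eta$ be the set of those whose margins $Q_1,\dots,Q_d$ satisfy
\begin{equation}
\label{eq:Beta}
\sup_{\bm u\in[0,1]^d}\big|Q(\bm u)-D\{Q_1(u_1),\dots,Q_d(u_d)\}\big|\le\eta+\sum_{j=1}^d\omega(Q_j,2\eta).
\end{equation}
Both sets increase with $\eta$. By~\eqref{eq:sklar},
\begin{equation}
\label{eq:inB}
\|C_B-D\|+V_B\le\eta\quad\Longrightarrow\quad G_B\in\Bc_\eta .
\end{equation}

\begin{lem}
\label{lem:sanov}
Let $0<K'<K$ and $0<I'<I$. There are $\eta_0>0$ and $m_0\in\N$ such that, if $\eta\le\eta_0$, $B$ has size $m\ge m_0$ and $\bm U_i\sim C$ for $i\in B$, then
$$
\Pr(G_B\in\Ac_\eta)\le e^{-mK'},\qquad \Pr(G_B\in\Bc_\eta)\le e^{-mI'}.
$$
\end{lem}

\begin{proof}[\bf Proof]
In the weak topology, the laws on $[0,1]^d$ form a compact metrizable space on which $\KL(\cdot\|C)$ is lower semicontinuous. Sanov's theorem \cite[Section~6.2]{DemZei98} states that $\limsup_{m\to\infty}m^{-1}\log\Pr(G_B\in\mathcal S)\le-\inf_{Q\in\mathcal S}\KL(Q\|C)$ for closed sets $\mathcal S$. Fix $I''\in(I',I)$. For the second bound, it is enough to find $l\in\N$ such that the closure of $\Bc_{1/l}$ does not meet $\{\KL(\cdot\|C)\le I''\}$.

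If there is no such $l$, compactness gives a law $Q$ with $\KL(Q\|C)\le I''$ that is the weak limit of some $Q^{(l)}\in\Bc_{1/l}$. Since $Q$ is absolutely continuous with respect to $C$, its margins are continuous, and so $\|Q^{(l)}-Q\|\to0$ as $l\to\infty$. In particular, $\omega(Q_j^{(l)},2/l)\le\omega(Q_j,2/l)+2\|Q^{(l)}-Q\|\to0$. Passing to the limit in~\eqref{eq:Beta} shows that $Q$ has copula $D$, which contradicts $I''<I$. The first bound is proved in the same way, the only possible limit being $Q=D$.
\end{proof}

\begin{lem}
\label{lem:new}
Under the assumptions of Theorem~\ref{thm:main}~(ii), with $c'>c_\star$ and $k=\lceil c'\log n\rceil$, we have $n^{-1}\sum_{\theta=n+1}^{2n}\Pr_\theta(O_\theta)\to0$ uniformly over $\Mc_{n,\beta}^\star$.
\end{lem}

\begin{proof}[\bf Proof]
Write $m,b,g$ for $m_k,b_k,g_k$. All estimates below are for large $n$ and are uniform in $\theta\in\{n+1,\dots,2n\}$ and in the mechanism. Let
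$$
\Omega_\theta=\Big\{\frac1b\sum_{a=1}^b\|G_{B_a(\theta)}-D\|\le\sqrt{\mu_m}\Big\}\cap\Big\{\max_{k^2\le s\le\theta}e_k(s)\le k^{-1/4}\Big\}.
$$
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} gives $\Pr_\theta\{e_k(s)>y\}\le2d\exp(-2k^2y^2)$. Together with Markov's inequality and Lemma~\ref{lem:confirm}, this shows that $\Pr_\theta(\Omega_\theta^c)\le\sqrt{\mu_m}+4dn\exp(-2k^{3/2})\to0$.

For $q\in\{0,\dots,b\}$, call $s$ \emph{$q$-calm} if $V(s-k^2+1,s+qm)\le k^{-1/4}$. Each increment of the margins enters this variation for at most $2k^2$ values of $s$, and $V(1,3n)\le n^\beta$. Hence, for every realization,
\begin{equation}
\label{eq:count}
\#\{s\in\{k^2,\dots,2n\}: s\text{ is not $q$-calm}\}\le2k^3n^\beta .
\end{equation}

Suppose that $\Omega_\theta$ occurs and that $\sigma_k(s)=\sigma_k(\theta)$ for some $s<\theta-k$. Corresponding functions in the two signatures then differ by at most $1/g$ on $\Gc_k$. By~\eqref{eq:grid} and~\eqref{eq:close},
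$$
\|C_{B_a(s)}-D\|\le\|C_{B_a(\theta)}^\nu-D\|+\delta_m+\frac{d+1}g\le4d\|G_{B_a(\theta)}-D\|+2dV_{B_a(\theta)}+2\delta_m+\frac{d+1}g,\qquad a\le b .
$$
If $s$ and $\theta$ are both $q$-calm, then \eqref{eq:grid} and two applications of~\eqref{eq:pseudo} also give
$$
\|G_{B_a(s)}-D\|\le\|G_{B_a(\theta)}-D\|+4dk^{-1/4}+\frac{d+1}g,\qquad a\le q .
$$
Define $\eta>0$ by
$$
\eta^2=4d\sqrt{\mu_m}+(2d+1)v(k)/b+2\delta_m+(d+1)/g+4dk^{-1/4},
$$
so that $\eta\to0$ by~\eqref{eq:tuning}. Summing over $a$ and using Condition~\ref{cond:v}, we find that $\sum_{a\le b}\{\|C_{B_a(s)}-D\|+V_{B_a(s)}\}\le\eta^2b$ and, in the calm case, that $\sum_{a\le q}\|G_{B_a(s)}-D\|\le\eta^2b$. In each sum, at most $\eta b$ terms exceed $\eta$. Consider the events
\begin{align*}
\mathsf A(s,q)&=\big\{G_{B_a(s)}\notin\Ac_\eta\text{ for at most $\eta b$ indices } a\in\{1,\dots,q\}\big\},\\
\mathsf B(s,q)&=\big\{G_{B_a(s)}\notin\Bc_\eta\text{ for at most $\eta b$ indices } a\in\{q+1,\dots,b\}\big\},
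\end{align*}
which involve only the innovations. In view of~\eqref{eq:inB}, we have shown the following for every $q$. On $\Omega_\theta$, the equality $\sigma_k(s)=\sigma_k(\theta)$ implies $\mathsf B(s,q)$, and it also implies $\mathsf A(s,q)$ if $s$ and $\theta$ are $q$-calm.

For $s<\theta-k$, the blocks $B_a(s)$ precede the change. Fix $0<K'<K$ and $0<I'<I$, to be chosen close enough to $K$ and $I$ below. There are at most $2^b$ possible sets of exceptional indices, and $b=o(k)$. By independence of the blocks and Lemma~\ref{lem:sanov},
\begin{equation}
\label{eq:runs}
\Pr_\theta\{\mathsf A(s,q)\}\le2^be^{-(q-\eta b)mK'}=e^{-qmK'+o(k)},\qquad \Pr_\theta\{\mathsf B(s,q)\}\le e^{-(b-q)mI'+o(k)}.
\end{equation}

\emph{Informed margins:} Choose $I'$ such that $c'I'>1$. Taking $q=0$ gives $\Pr_\theta(O_\theta\cap\Omega_\theta)\le2n\,e^{-kI'+o(k)}\to0$. When $\beta=1$, all three constants equal $1/I$ and this bound covers all three classes. We may thus assume below that $\beta<1$.

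\emph{Exogenous margins:} Choose $K'$ and $I'$ such that $c'K'>1$ and $c'I'>\beta$. Whether $s$ is $b$-calm depends only on $\xi$, whose law is free of $\theta$. By~\eqref{eq:count}, the average over $\theta$ of $\Pr_\theta(\theta\text{ is not $b$-calm})$ is at most $2k^3n^{\beta-1}\to0$. We use $\mathsf A(s,b)$ for the $b$-calm values of $s$ and $\mathsf B(s,0)$ for the others. The latter event is independent of $\xi$, so \eqref{eq:count} and~\eqref{eq:runs} give
$$
\Pr_\theta(O_\theta\cap\Omega_\theta\cap\{\theta\text{ is $b$-calm}\})\le2n\,e^{-kK'+o(k)}+2k^3n^\beta e^{-kI'+o(k)}\to0 .
$$

\emph{Reactive margins:} Since $c'>c_\rea$, we can choose $0<c_1<(1-\beta)/K$ such that $c_1K+(c'-c_1)I>1$, and then $K'$ and $I'$ such that $c_1K'+(c'-c_1)I'>1$. This also gives $(c'-c_1)I'>\beta$. Let $q=\lfloor c_1\log n/m\rfloor$ and $\zeta\in(c_1K,1-\beta)$.

We first show that the margins are unlikely to move during the first $q$ blocks after the change. The event that $\theta$ is not $q$-calm is the same function of $\xi,\bm U_1,\dots,\bm U_{\theta+qm}$ under $\Pr_\theta$ and under $\Pr_\infty$. On $\Fc_{\theta+qm}$, the density of $\Pr_\theta$ with respect to $\Pr_\infty$ is $L_\theta=\prod_{i=\theta+1}^{\theta+qm}(\dd D/\dd C)(\bm U_i)$. As $K<\infty$, the law of large numbers gives $\Pr_\theta(L_\theta>n^\zeta)\to0$. By~\eqref{eq:count},
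$$
\frac1n\sum_{\theta=n+1}^{2n}\Pr_\theta(\theta\text{ is not $q$-calm})\le o(1)+n^{\zeta-1}\sum_{\theta=n+1}^{2n}\Pr_\infty(\theta\text{ is not $q$-calm})\le o(1)+2k^3n^{\zeta+\beta-1}\to0 .
$$
Next, the event $\mathsf A(s,q)\cup\{s\text{ is not $q$-calm}\}$ belongs to $\Fc_{s+qm}$, of which $\mathsf B(s,q)$ is independent. Summing over $s<\theta-k$ and using \eqref{eq:count} and~\eqref{eq:runs}, we obtain
\[
\Pr_\theta(O_\theta\cap\Omega_\theta\cap\{\theta\text{ is $q$-calm}\})\le\big(n^{1-c_1K'+o(1)}+2k^3n^\beta\big)\,n^{-(c'-c_1)I'+o(1)}\to0 .\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:lower}
Under the assumptions of Theorem~\ref{thm:main}~(iii), there is $\zeta<1$ such that the following holds. For large $n$, there are a mechanism in $\Mc_{n,\beta}^\star$, an integer $T\ge c\log n$ with $T=O(\log n)$, and events $\Gamma_\theta$, $n<\theta\le2n$, such that $\min_\theta\Pr_\theta(\Gamma_\theta)\to1$ and
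\begin{equation}
\label{eq:dom}
\Pr_\theta(S\cap\Gamma_\theta)\le n^\zeta\,\Pr_\infty(S),\qquad S\in\sigma(\bm X_1,\dots,\bm X_{\theta+T}).
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
\emph{At most one marginal break:} Let $Q$ be a law on $[0,1]^d$ with continuous margins and copula $D$ such that $c\,\KL(Q\|C)<\zeta<1$. Let $\bm F_i$ be standard uniform for $i\le\theta$ and equal to the margins of $Q$ for $i>\theta$. The observations are then independent, with law $C$ before the change and $Q$ after it. Take $T=\lceil c\log n\rceil$ and $\Gamma_\theta=\{\prod_{i=\theta+1}^{\theta+T}(\dd Q/\dd C)(\bm X_i)\le n^\zeta\}$. Then \eqref{eq:dom} holds, and $\Pr_\theta(\Gamma_\theta)\to1$ by the law of large numbers. A suitable $Q$ exists whenever $c<1/I$, which settles the informed case. If $c<1/K$, we can take $Q=D$. The margins are then constant, so the mechanism belongs to all three classes.

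\emph{Choice of constants:} In the remaining cases, $\beta>0$ and $I<\infty$. Take $\beta'\in(0,\beta)$ close to $\beta$, and $Q$ with continuous margins and copula $D$ such that $J=\KL(Q\|C)$ is close to $I$. Let $h=\lceil n^{1-\beta'}\rceil$. We can then choose $c_1\ge0$ and $c_2>0$ with $c_1+c_2\ge c$, a threshold $\lambda$ and $\zeta<1$ as follows:
\begin{itemize}
\item if $\star=\exo$ and $c<\beta/I$, then $c_1=0$, $\lambda=1$ and $1-\beta'+c_2J<\zeta$;
\item if $\star=\rea$, then $c_1K>1-\beta'$, $\lambda=h$ and $c_1K+c_2J<\zeta$.
\end{itemize}
Set $T_1=\lceil c_1\log n\rceil$, $T_2=\lceil c_2\log n\rceil$, $T=T_1+T_2$ and $p=\lambda/(h\log^2n)$. For large $n$, $T_2\le h$.

\emph{The mechanism:} Let $\xi=(\xi_t)$ be i.i.d.\ Bernoulli variables with mean $p$. Let $\Lambda_t=\prod_{i=t-T_1+1}^t(\dd D/\dd C)(\bm U_i)$, an empty product being one. An \emph{excursion} is launched at time $t\in\{n+1,\dots,3n\}$ if $\xi_t=1$, $\Lambda_t\ge\lambda$ and none was launched at times $t-h,\dots,t-1$. In that case, $\bm F_i$ is standard uniform for $t<i\le t+T_2$. At all other times, $\bm F_i$ consists of the margins of $Q$. This mechanism is reactive, and it is exogenous when $T_1=0$.

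Launches are more than $h$ apart and each causes at most two breaks, so $V(s,s+l)\le2\lceil\min(l,2n)/h\rceil$. For $l\le h$, this is at most $2\le v(l)$. For $l>h$, it is at most $8\min(l,n)^{\beta'}$. For large $n$, the latter is smaller than both $v(l)$ and $n^\beta$, by the growth assumption on $v$ and because $h\to\infty$. The mechanism thus belongs to $\Mc_{n,\beta}^\star$.

\emph{Comparison of $\Pr_\theta$ and $\Pr_\infty$:} The two measures agree on the $\sigma$-field $\Hc_\theta$ generated by $\xi_t$, $t<\theta$, and $\bm U_1,\dots,\bm U_\theta$. The observations up to time $\theta$ are $\Hc_\theta$-measurable. So is the event $W$ that no excursion is launched at times $\theta-h,\dots,\theta-1$. For $t\le\theta$, Markov's inequality gives $\Pr_\theta(\Lambda_t\ge\lambda)\le1/\lambda$, whence $\Pr_\theta(W^c)\le hp/\lambda\to0$.

Let $Z_0=\{\xi_\theta=\dots=\xi_{\theta+T}=0\}$, and let $Z_1$ be the event that, among these variables, only $\xi_{\theta+T_1}$ equals one. Both events are independent of $\Hc_\theta$. Moreover, $\Pr(Z_0)\ge1-p(T+1)\to1$ and $\Pr(Z_1)\ge p\,\Pr(Z_0)$.

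Let $P$ be the law with copula $C$ and the margins of $Q$. If $K<\infty$, then $(\dd Q/\dd P)(\bm x)=(\dd D/\dd C)\{Q_1(x_1),\dots,Q_d(x_d)\}$. Let $\mathcal T$ be the set of $(\bm x_1,\dots,\bm x_T)$ such that
$$
\prod_{i=1}^{T_1}\frac{\dd Q}{\dd P}(\bm x_i)\ge\lambda\qquad\text{and}\qquad\prod_{i=1}^{T_1}\frac{\dd Q}{\dd P}(\bm x_i)\prod_{i=T_1+1}^T\frac{\dd Q}{\dd C}(\bm x_i)\le p\,n^\zeta .
$$
By the law of large numbers and the choice of the constants, $Q^{\otimes T}(\mathcal T)\to1$.

Write $\bm Y=(\bm X_{\theta+1},\dots,\bm X_{\theta+T})$, condition on $\Hc_\theta$ and suppose that $W$ occurs. Under $\Pr_\theta$ and given $Z_0$, the law of $\bm Y$ is $Q^{\otimes T}$. Hence $\Gamma_\theta=W\cap Z_0\cap\{\bm Y\in\mathcal T\}$ has $\Pr_\theta$-probability tending to one, uniformly in $\theta$. Under $\Pr_\infty$ and given $Z_1$, the first $T_1$ components of $\bm Y$ have law $P^{\otimes T_1}$. If they satisfy the first inequality defining $\mathcal T$, an excursion is launched at time $\theta+T_1$, and the remaining components have law $C^{\otimes T_2}$. On $\mathcal T$, the first conditional law is therefore at most $pn^\zeta$ times the second. It follows that
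\[
\Pr_\theta(S\cap\Gamma_\theta)\le\frac{\Pr(Z_0)}{\Pr(Z_1)}\,p\,n^\zeta\,\Pr_\infty(S\cap W\cap Z_1)\le n^\zeta\,\Pr_\infty(S).\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{prop:nec} and~\ref{prop:gauss}}

\begin{proof}[\bf Proof of Proposition~\ref{prop:nec}]
The functions $\phi_\pm(u)=u\pm\eps u(1-u)$ are continuous d.f.s on $[0,1]$ with average $u$, and $\|\phi_+-\phi_-\|\le\eps$. For $S\subset\{1,\dots,d\}$, consider the two d.f.s obtained from $C$ by applying $\phi_+$, respectively $\phi_-$, to all arguments with index in $S$. Their average $D_S$ is a copula.

We claim that $D_S\ne C$ for some $S$. Suppose that $D_{\{j\}}=C$. Let $f$ be a section of $C$ in the $j$th variable minus its affine interpolant at $0$ and $1$. Then $2f=f\circ\phi_++f\circ\phi_-$. If $\max f>0$, the largest maximizer $u$ lies in $(0,1)$ and $\phi_+(u)>u$ is another maximizer, which is impossible. The same applies to $-f$, so $f=0$. If $D_{\{j\}}=C$ for all $j$, then $C$ is affine in each variable and is thus the independence copula. In that case, $D_{\{1,2\}}(\bm u)=C(\bm u)\{1+\eps^2(1-u_1)(1-u_2)\}$, which proves the claim.

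Take $D=D_S\ne C$ and fix $t\in\N$. Let the margins be standard uniform, except that $F_{ij}=\phi_{\xi_i}$ for $i>t$ and $j\in S$, where the $\xi_i$ are independent fair signs. This mechanism is exogenous, and $V(s,s+k)\le\eps k$. Under $\Pr_\infty$, the observations are independent, with d.f.\ $C$ up to time $t$ and $D$ afterwards. This is also their law under $\Pr_t$ with constant standard uniform margins.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gauss}]
Let $\Sigma_0$ and $\Sigma_1$ be the two correlation matrices and let $\bm Z\sim N(0,\Sigma_1)$. After a normal quantile transformation, $I$ is the infimum of the divergence from $N(0,\Sigma_0)$ of the law of $\bm Y$, where each $Y_j$ is a nondecreasing function of $Z_j$ with a continuous d.f. When this divergence is finite, $\bm Y$ has finite second moments and finite differential entropies $\Ent(Y_j)$. Since mutual information depends only on the copula, the divergence equals
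\begin{equation}
\label{eq:gauss}
\tfrac12\Ex(\bm Y^\top\Sigma_0^{-1}\bm Y)-\Ent(Y_1)-\Ent(Y_2)+\log(2\pi)+\tfrac12\log\frac{1-\rho_0^2}{1-\rho_1^2}.
\end{equation}
Let $s_j=\Ex(Y_jZ_j)>0$. Because $\Ex(Z_l\mid Z_j)$ is proportional to $Z_j$, the residual $Y_j-s_jZ_j$ is orthogonal to both $Z_1$ and $Z_2$. Replacing $\bm Y$ by $(s_1Z_1,s_2Z_2)$ therefore does not increase the first term in~\eqref{eq:gauss}. By Talagrand's inequality for the monotone coupling \cite{Tal96}, $\Ex(Y_j/s_j-Z_j)^2$ is at most twice the divergence of the law of $Y_j/s_j$ from $N(0,1)$. This rearranges to $\Ent(Y_j)\le\Ent(s_jZ_j)$. Hence $I$ is the minimum over $s_1,s_2>0$ of
$$
\frac{s_1^2+s_2^2-2\rho_0\rho_1s_1s_2}{2(1-\rho_0^2)}-1-\log(s_1s_2)+\frac12\log\frac{1-\rho_0^2}{1-\rho_1^2}.
$$
The minimum is attained at $s_1^2=s_2^2=1/x$, and the value at $s_1=s_2=1$ is $K$.
\end{proof}

\end{document}
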